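# Sharp Depth Bounds for Recovering the Weisfeiler–Lehman Kernel from Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Jacob and Mairal linked one layer of walk aggregation to the Weisfeiler–Lehman (WL) subtree kernel, assuming that neighbors carry distinct labels. We extend this link to all graphs and determine how many layers it takes. We show that $L$ layers reproduce the depth-$k$ WL kernel at a node whenever fewer than $2^{2L-1}$ of its non-backtracking walks of length less than $k$ have a label sequence of multiplicity at least $2^L$. The threshold cannot be raised by one, even if the layers use arbitrarily long walks or paths. For one layer, we give a necessary and sufficient condition. On graphs of maximum degree $\Delta$, the worst-case number of layers is $k/2+O(1)$ for $\Delta=3$, $3k/5+O(1)$ for $\Delta=4$, and exactly $k$ for $\Delta\ge5$.

## 1. Introduction

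Walk kernels and the WL subtree kernel explore the same neighborhoods. A walk kernel propagates counts linearly, whereas the WL kernel hashes its features after each step (Shervashidze et al., 2011). The graph convolutional kernel networks (GCKNs) of Chen et al. (2020) lie in between: each layer sums over entire walks or paths before a nonlinear map is applied.

Theorem 1 of Chen et al. (2020) says that a Dirac kernel on walk histograms equals the WL subtree kernel when the labels match neighborhoods in a unique way. This assumption already fails at an atom with two carbon neighbors. Kriege (2022) showed that it can be dropped if features are re-encoded after every step, which takes $k$ nonlinear stages for depth $k$.

We determine how much of this nonlinearity is necessary. Our main result, Theorem 2, gives for every node of every graph a number of layers at which the two kernels coincide. This number is logarithmic in the ambiguity of the labels, and nothing is assumed about the second graph. The case $L=1$ contains the theorem of Chen et al., read as in Section 3.1. Theorem 3 shows that the threshold is optimal for every $L$. Theorem 1 settles the one-layer case, and Theorem 4 gives the optimal rate for each degree bound $\Delta\ge3$.

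**Notation.** Graphs are finite, simple and undirected, with labels $a$ and neighborhoods $\mathcal N(v)$. The set of walks of length $t$ from $v$ is $\mathcal W_t(v)$. The WL colors are $a_0=a$ and $a_{s+1}(v)=(a_s(v),\{\!\{a_s(y):y\in\mathcal N(v)\}\!\})$. We write $\kappa^{(k)}_{\rm subtree}(u,u')=\delta(a_k(u),a_k(u'))$, where $\delta$ is the Dirac kernel.

A walk $p$ is *non-backtracking* if $p_{i+2}\ne p_i$ for all $i$. We let $\nu_u(w)$ be the number of non-backtracking walks from $u$ with label word $w$. The non-backtracking walks of length at most $k$ from $u$ form a rooted labeled tree $B_k(u)$.

## 2. Related Work on Walk and Subtree Kernels

**One layer of walks.** Walk counts are in general weaker than WL colors (Powers and Sulaiman, 1982; Kriege, 2022). Černý (2025) characterizes, by homomorphism counts, the model in which several WL rounds precede one count of colored walks. Lu and Li (2026) show that degree-labeled walks recover the stable WL partition of a cograph and, following McKay (1977), of a forest. Their walks have unrestricted length, whereas our positive results use radius $k$ to recover depth $k$.

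**Several layers.** The closest general result is that of Kriege (2022) mentioned above. For paths, Michel et al. (2023) dominate $k$ WL rounds with $k$ nested annotations, and Graziani et al. (2024) study iterated path refinement. We are not aware of an earlier sharp bound on the number of layers.

**Borrowed tools.** The equivalence between WL colors and the trees $B_k(u)$ is classical (Angluin, 1980; Krebs and Verbitsky, 2015). Lemma 2 uses a labeled form of the usual recurrence for non-backtracking walks. Theorem 3 uses the parity gadget of Cai, Fürer and Immerman (1992).

## 3. Walk Layers and the WL Subtree Kernel

We stack GCKN walk layers with Dirac kernels and sum over walk lengths. To keep the receptive field equal to that of the WL kernel, a feature read after $i$ steps has its radius reduced by $i$.

**Definition 1 (Multilayer walk feature map).** Let $\varphi_0^s(v)=a(v)$ for $s\ge0$. For $j\ge1$, define the formal sum of words

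$$
\varphi_j^s(v)=\sum_{t=0}^{s}\ \sum_{p\in\mathcal W_t(v)}[\varphi_{j-1}^{s}(p_0)]\,[\varphi_{j-1}^{s-1}(p_1)]\cdots[\varphi_{j-1}^{s-t}(p_t)],
$$

where $[\,\cdot\,]$ turns a value into a letter and distinct words are orthonormal.

With $\varphi_j^{-1}=0$ and $1$ denoting the empty word, this is equivalent to

$$
\varphi_j^s(v)=[\varphi_{j-1}^s(v)]\Big(1+\sum_{y\in\mathcal N(v)}\varphi_j^{s-1}(y)\Big).\tag{1}
$$

We ask when

$$
\delta\big(\varphi_L^k(u),\varphi_L^k(u')\big)=\kappa^{(k)}_{\rm subtree}(u,u').\tag{2}
$$

The final Dirac kernel is not counted as a layer. Summing (2) over $u$ and $u'$ gives the corresponding identity between graph kernels.

### 3.1. The Single-Layer Case

Chen et al. (2020) assume that there is exactly one label-preserving bijection $\mathcal N(u)\to\mathcal N(u')$. Their induction also applies this assumption to neighbors, and it is needed there. Indeed, use a single label and let $u$ be a leaf attached to a node with two further neighbors. Give these two neighbors $0$ and $2$ extra leaves in one tree, and $1$ and $1$ in the other. In both trees, $u$ has $1,3,5$ walks of lengths $1,2,3$, yet the colors $a_3(u)$ differ.

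We therefore read their hypothesis as saying that every node at distance less than $k$ from $u$ has distinctly labeled neighbors. The exact condition is weaker.

**Theorem 1.** *For a node $u$ and $k\ge0$, the following are equivalent.*

1. *For every $r\le k$ and every node $u'$ of every graph, $\delta(\varphi_1^r(u),\varphi_1^r(u'))=\kappa^{(r)}_{\rm subtree}(u,u')$.*
2. *Every word $w$ with at most $k$ letters and $\nu_u(w)\ge2$ satisfies $\sum_b\nu_u(wb)\le1$, where $b$ ranges over labels.*

### 3.2. The Multilayer Case

Additional layers absorb ambiguity, which we measure as follows.

**Definition 2 (Ambiguous walks).** Let $N_{k,L}(u)$ be the sum of $\nu_u(w)$ over the words $w$ that have at most $k$ letters and satisfy $\nu_u(w)\ge2^L$.

**Theorem 2.** *Let $L\ge1$ and $k\ge0$. If $N_{k,L}(u)<2^{2L-1}$, then (2) holds for every node $u'$ of every graph.*

Distinctly labeled neighbors give $N_{k,1}(u)=0$, so the theorem applies to them with $L=1$. For arbitrary graphs, we obtain the following bounds.

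**Corollary 1.** *Let $M$ be the maximum of $\nu_u(w)$ over words with at most $k\ge1$ letters. Identity (2) holds for all $u'$ as soon as*

$$
L>\min\big\{\log_2M,\ \log_4(2|B_{k-1}(u)|)\big\}.
$$

*In particular, $\lfloor\log_4(2n)\rfloor+1$ layers suffice for every $k$ if $u$ belongs to a forest with $n$ nodes.*

The first bound makes $N_{k,L}(u)$ zero, and the second follows from $N_{k,L}(u)\le|B_{k-1}(u)|$. The binary trees of Appendix E show that the bound for forests is attained whenever $n=2^{2j+1}-1$.

To state optimality, we use a stronger model. Let $\psi_0=a$, and let $\psi_j(v)$ be the histogram of the $\psi_{j-1}$-words of the walks of *all* lengths from $v$. Define $\psi_j^{\rm path}$ in the same way with paths. The node features of any $L$-layer GCKN are functions of $\psi_L$ or $\psi_L^{\rm path}$, whatever its lengths, kernels and filters. Likewise, $\varphi_L^k$ is a function of $\psi_L$.

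**Theorem 3.** *Let $L\ge1$ and $k=2L$. In each of the following settings, there are nodes $u,u'$ with $N_{k,L}(u)=N_{k,L}(u')=2^{2L-1}$ and $\kappa^{(k)}_{\rm subtree}(u,u')=0$:*

- *(a) they lie in a graph of maximum degree at most $4$, and $\psi_L(u)=\psi_L(u')$;*
- *(b) they lie in trees of maximum degree $3$, and $\psi^{\rm path}_L(u)=\psi^{\rm path}_L(u')$.*

Thus no fixed number of path layers dominates WL at the node level, even on trees.

### 3.3. Graphs of Bounded Degree

Let $\Lambda(\Delta,k)$ be the least $L\ge1$ such that (2) holds for all nodes of all labeled graphs of maximum degree at most $\Delta$.

**Theorem 4.** *For every $k\ge1$,*

$$
\lfloor k/2\rfloor<\Lambda(3,k)\le\lceil k/2\rceil+1,\qquad
3\lfloor k/5\rfloor<\Lambda(4,k)\le3\lceil k/5\rceil+2,
$$

*and $\Lambda(\Delta,k)=k$ for every $\Delta\ge5$.*

In this model, one nonlinear stage per round is therefore necessary from degree five onward. At degree four, the usual bound for organic molecules, two fifths of the stages can asymptotically be saved.

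### 3.4. Variants of the Model

**Gaussian kernels and full radii.** Gaussian functions with distinct centers are linearly independent. Replacing the inner Dirac kernels by Gaussian ones, with different lengths kept orthogonal, therefore does not change which nodes have equal features. If every layer instead reads the whole previous feature along all walks of length at most $k$, its output determines $\varphi_j^k$ by Lemma 1(a). Under the hypothesis of Theorem 2, such a network separates $u$ from every node with a different color $a_k$.

**Walks of length exactly $k$.** Chen et al. (2020) use only this length. Under their hypothesis, the length-$k$ histogram of a non-isolated node is nonzero and has entries in $\{0,1\}$. Any such histogram determines the shorter ones. Indeed, every shorter walk extends to length $k$, and two distinct walks with the same word would keep the same word when extended by oscillating on their last edges. So the shorter histograms are the indicators of the prefixes, and Theorem 2 covers their formulation.

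# Appendix

Appendix A collects properties of the feature maps. Appendices B to E prove Theorems 1 to 4 in order. Throughout, "determines" refers to a map that does not depend on the graph.

## A. Useful Results about the Feature Maps

**Lemma 1.**

- *(a) $\varphi_j^s(v)$ determines $\varphi_i^r(v)$ for $i\le j$ and $r\le s$. For $i=j\ge1$, the map is linear.*
- *(b) For $j\ge1$, $\varphi_j^s(v)$ determines $\sum_{y\in\mathcal N(v)}\varphi_j^{s-1}(y)$. The sum of $\varphi_j^s$ over a collection of nodes determines the multiset of their values $\varphi_{j-1}^s$.*
- *(c) $a_s(v)$ determines $\varphi_j^s(v)$.*
- *(d) The root of $B_k(u)$ has color $a_k(u)$, and $a_k(u)=a_k(u')$ if and only if $B_k(u)\cong B_k(u')$.*

*Proof.* (a) To lower $j$, read the one-letter word. To lower $s$ to $r$, delete the words with more than $r+1$ letters and lower the radius of each letter, using induction on $j$.

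(b) Remove the first letter in (1) for the first claim. Read the one-letter words for the second.

(c) Use (1) and induction on $j+s$.

(d) The color $a_k(u)$ encodes the tree of all walks of length at most $k$ from $u$. These walks lift bijectively to walks from the root of $B_k(u)$, which proves the first claim and the "if" direction. Conversely, for adjacent $p,z$, the colors $a_s(z)$ and $a_{s-1}(p)$ determine the multiset of colors $a_{s-1}$ on $\mathcal N(z)\setminus\{p\}$. By induction on $s$, they determine $B_s(z)$ with the branch through $p$ removed. Apply this to $p=u$ and each neighbor $z$. ∎

By (c), proving (2) amounts to showing that equal features imply equal WL colors.

**Lemma 2.** *Let $z,p$ be adjacent, and let $w$ have at most $s+1$ letters. Then $\varphi_2^s(z)$ and $\varphi_2^s(p)$ determine the number $\nu_{z\setminus p}(w)$ of non-backtracking walks from $z$ with word $w$ whose first step, if any, avoids $p$.*

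*Proof.* Let $\mathcal L_s$ be the space of node functions that are linear forms in $\varphi_2^s$. It contains the constants and $\mathcal L_{s-1}$. By (1), it is closed under multiplication by functions of $\varphi_1^s$, and it contains $v\mapsto\sum_{y\in\mathcal N(v)}f(y)$ for every $f\in\mathcal L_{s-1}$.

Let $d_b(v)$ count the neighbors of $v$ labeled $b$. For $w=w_0\cdots w_r$ with $r\ge2$,

$$
\nu_v(w)=\delta(a(v),w_0)\Big(\sum_{y\in\mathcal N(v)}\nu_y(w_1\cdots w_r)-(d_{w_1}(v)-\epsilon)\,\nu_v(w_2\cdots w_r)\Big),
$$

where $\epsilon=1$ if $r\ge3$ and $w_3=w_1$, and $\epsilon=0$ otherwise. The subtracted term counts the walks that return to $v$ at their second step, and it is absent when $r=1$. By induction, $v\mapsto\nu_v(w)$ belongs to $\mathcal L_r$.

Finally, for $r\ge1$,

$$\nu_{z\setminus p}(w)=\nu_z(w)-\delta(a(z),w_0)\,\nu_{p\setminus z}(w_1\cdots w_r),$$

and the same holds with $z$ and $p$ exchanged. A second induction on $r$ concludes. ∎

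## B. Proof of Theorem 1

In $B_r(u)$, the only walks of length at most $r$ from the root that reach depth $r$ are the descending ones of length $r$. Consequently:

> (∗) If $B_{r-1}(u)\cong B_{r-1}(u')$, then $\varphi_1^r(u)=\varphi_1^r(u')$ if and only if $\nu_u$ and $\nu_{u'}$ agree on words with $r+1$ letters.

**Condition 2 implies condition 1.** We use induction on $r$, the case $r=0$ being clear. Suppose that $\varphi_1^r(u)=\varphi_1^r(u')$. By induction, we may identify $B_{r-1}(u)$ with $B_{r-1}(u')$. For a word $w$ with $r$ letters, let $X_w$ be the set of nodes reached by descending along $w$. By (∗), the children of $X_w$ have the same multiset of labels in $B_r(u)$ and $B_r(u')$.

If $|X_w|=1$, the identification extends to these children. If $|X_w|\ge2$, the word obtained by deleting the last letter of $w$ has at least two extensions, so condition 2 gives it multiplicity one. Hence $X_w$ consists of siblings, and they have at most one child in total. After permuting $X_w$, the identification extends again. Thus $B_r(u)\cong B_r(u')$.

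**Condition 1 implies condition 2.** Suppose that a word $w$ with $r\le k$ letters violates condition 2. In $B_r(u)$, the set $X_w$ has at least two nodes and at least two children. If these children all have the same parent, move one of them to another node of $X_w$. Otherwise, move them all to one node of $X_w$.

Let $u'$ be the root of the new tree. By (∗), $\varphi_1^r(u)=\varphi_1^r(u')$. The number of childless nodes at depth $r-1$ has changed, so $a_r(u)\ne a_r(u')$. ∎

## C. Proof of Theorem 2

By Lemma 1, we may work in the trees $T=B_k(u)$ and $T'=B_k(u')$. For a node $x$ of depth $d$, write $\varphi_j(x)=\varphi_j^{k-d}(x)$, computed in its tree. The subtree or forest *below* given nodes includes those nodes.

### C.1. Ties

A *$j$-tie*, for $j\ge1$, is a pair of sets $F\subseteq T$ and $F'\subseteq T'$, all of whose nodes have one depth $d$, such that:

- (T1) if $d\ge1$, all parents of nodes in $F\cup F'$ have the same $\varphi_j$;
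- (T2) $\sum_{x\in F}\varphi_j(x)=\sum_{y\in F'}\varphi_j(y)$;
- (T3) the labeled rooted forests below $F$ and $F'$ are not isomorphic.

Let $\mu_F(w)$ count the descending paths with label word $w$ that start in $F$ and end at depth less than $k$. Let $N_j(F)$ be the sum of those values $\mu_F(w)$ that are at least $2^j$.

**Proposition 1.** *Every $j$-tie satisfies $N_j(F)\ge2^{2j-1}$.*

If (2) fails, the two roots form an $L$-tie with $N_L(F)=N_{k,L}(u)$. So Proposition 1 implies Theorem 2.

We need two lemmas. The second one removes the contribution of backtracking walks.

**Lemma 3.** *Let $j\ge1$, and let $z,z'$ be nodes of equal depth whose parents have equal $\varphi_j$.*

- *(a) If $\varphi_j(z)=\varphi_j(z')$, then the sums of $\varphi_j$ over their children are equal. If also $j\ge2$, then $\mu_{\{z\}}=\mu_{\{z'\}}$.*
- *(b) If the labeled subtrees below $z$ and $z'$ are isomorphic, then $\varphi_j(z)=\varphi_j(z')$.*

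*Proof.* For (a), subtract the parent's contribution from the sum in Lemma 1(b), and use Lemma 2 for the second claim.

For (b), let $\theta$ be an isomorphism and $d$ the common depth. Equation (1) and induction on $i+s$ give $\varphi_i^s(v)=\varphi_i^s(\theta v)$ for all $v$ below $z$, all $i\le j$ and all $s\le k-d$. The only outside terms in this induction come from the two parents, and they agree by Lemma 1(a). ∎

**Lemma 4.** *Let $(F,F')$ be a $j$-tie, and call $\varphi_{j-1}(x)$ the type of $x$. There are $t\le k$, $m\ge2$, distinct nodes $x_1,\dots,x_m$ below $F$, and distinct nodes $y_1,\dots,y_m$ below $F'$ with the following properties.*

- *(a) These $2m$ nodes have one type and one depth, which lies between $1$ and $t-1$. Their parents also have one type. The $x_i$ are siblings or all belong to $F$.*
- *(b) Let $g(x)$ be the histogram of type words of descending paths from $x$ that end at depth at most $t$. Then $\sum_i g(x_i)=\sum_l g(y_l)$, and $g(x_i)\ne g(y_l)$ for all $i,l$.*

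*Proof.* Types determine labels, so the typed forests below $F$ and $F'$ are not isomorphic. Let $t$ be the least depth at which their truncations are not isomorphic. By (T2) and Lemma 1(b), $t>d$. Let $\theta$ be an isomorphism of the truncations at depth $t-1$.

Consider the walks of length $t-d$ that contribute to (T2). A node $v$ of the forest visited at time $i$ has depth at most $d+i$. Its type therefore determines the letter $\varphi_{j-1}^{k-d-i}(v)$ read there. There are three kinds of walks.

- A non-descending walk that remains in the forest stays at depth at most $t-1$. The map $\theta$ matches these walks and preserves their words.
- A walk that leaves the forest first does so by stepping from one of its roots to a parent $p$, say at time $i$. The earlier part is matched by $\theta$. The possible continuations contribute the words with $t-d-i+1$ letters in $\varphi_j^{k-d-i}(p)$. By (T1), this contribution does not depend on $p$.
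- The remaining walks descend, and their letters are the types.

The first two contributions cancel in (T2), so the third ones agree. Shorter descending paths are matched by $\theta$. Hence $\sum_Fg=\sum_{F'}g$.

Starting from $(F,F')$, we maintain two sets with equal sums of $g$, non-isomorphic truncated typed forests, and parents of one type. Such sets lie at depth less than $t$. If some bijection between them preserves $g$, then one matched pair has non-isomorphic truncated subtrees. Replace the two sets by the children of this pair, which preserves all three properties.

The depth increases at each step, so eventually no such bijection exists. Cancel pairs with equal $g$, one node from each side, for as long as possible. The remaining sets are nonempty and have equal sums. Keep only the nodes of one type that occurs. The sums remain equal because the type is the first letter of each word, and the one-letter word shows that both sides have the same size $m$. Since they share no value of $g$, we have $m\ge2$. In particular, their depth is positive. ∎

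### C.2. Proof of Proposition 1

We use induction on $j$. Apply Lemma 4 and put $A=\{x_1,\dots,x_m\}$. The $x_i$ are reached from $F$ by the same label word, so $N_j(F)\ge N_j(A)$. For $j=1$, they share a label and have depth less than $k$, which gives $N_1(A)\ge2$.

Now let $j\ge2$ and $D=2^{2j-3}$.

**Step 1: each pair $(x_i,y_l)$ has a $(j-1)$-tie below it.** Write $x=x_i$ and $y=y_l$. Take a shortest type word on which $g(x)$ and $g(y)$ differ, and let $\sigma$ be this word without its last letter. The word $\sigma$ is nonempty because $x$ and $y$ have the same type.

Let $X$ and $Y$ be the sets reached from $x$ and $y$ by descending along $\sigma$. Then $|X|=|Y|$. All their nodes have one type, and so do their parents. By Lemma 3(a), the children of $X$ and the children of $Y$ have equal sums of $\varphi_{j-1}$. Their multisets of types differ by the choice of $\sigma$.

Cancel children of equal type in pairs. This leaves nonempty sets $E,E'$ with equal sums of $\varphi_{j-1}$ and no common type. They form a $(j-1)$-tie, where (T3) follows from Lemma 3(b). For each type $\gamma$ occurring in $E$,

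$$
\big(g(x)-g(y)\big)(\sigma\gamma)=\#\{z\in E: z\text{ has type }\gamma\}.\tag{3}
$$

**Step 2: weights.** Let $S$ be the set of label words $w$ with $\mu_A(w)\ge2^j$. Write $\bar\tau$ for the label word of a type word $\tau$, and $(\cdot)_+$ for the coordinatewise positive part. We construct nonnegative weights $\omega$ on type words such that

$$
\sum_i\langle\omega,g(x_i)\rangle\le N_j(A),\qquad
\big\langle\omega,(g(x_i)-g(y_l))_+\big\rangle\ge D\quad\text{for all }i,l.\tag{4}
$$

*Case $j=2$.* Let $\omega(\tau)=1$ if $\bar\tau\in S$, and $\omega(\tau)=0$ otherwise. The first inequality is immediate.

For the second, take $x,y,\sigma,E,E'$ from Step 1 and a label $b$ occurring in $E$. The nodes labeled $b$ in $E$ and in $E'$ have equal sums of $\varphi_1$ and no common value. So there are at least two on each side. Their depth is less than $k$, since at depth $k$ the label determines $\varphi_1$.

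Their type words have total multiplicity at least $2$ in $g(x)$ and in $g(y)$, respectively. These two sets of words are disjoint, and both histograms are bounded by $\sum_i g(x_i)$. Hence $\mu_A(\bar\sigma b)\ge4$, that is, $\bar\sigma b\in S$. Now (3) gives the lower bound $2=D$.

*Case $j\ge3$.* Call a node below some $x_i$ or $y_l$ *marked* if its label word from that node belongs to $S$. Let $z$ be a node of depth at most $t$, reached along the type word $\tau$. This word determines the types of $z$ and of its parent, using Lemma 4(a) when $\tau$ has one letter. By Lemma 3(a), the number of marked nodes below $z$ is therefore a function $c(\tau)$.

Put $\omega(\tau)=c(\tau)$ if $z$ has depth $t$. Otherwise, let $\omega(\tau)$ be the indicator of $\bar\tau\in S$. The first inequality in (4) is then an equality. Moreover, the words with prefix $\tau$ have total weight $c(\tau)g(x)(\tau)$ in $g(x)$, and likewise for $y$. Keeping only the prefixes $\sigma\gamma$ from (3), we get

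$$
\big\langle\omega,(g(x)-g(y))_+\big\rangle\ge\#\{\text{marked nodes below }E\}.
$$

By Lemma 3(a), all the histograms $\mu_{\{x_i\}}$ are equal. Thus $\mu_E(w)\ge2^{j-1}$ implies $\mu_A(\bar\sigma w)\ge m2^{j-1}\ge2^j$. At least $N_{j-1}(E)$ nodes below $E$ are therefore marked, and $N_{j-1}(E)\ge D$ by induction. This proves (4).

**Step 3: the factor four.** Since $g(x_i)\le\sum_l g(y_l)$ coordinatewise,

$$
g(x_i)\le\sum_{l=1}^m\min\{g(x_i),g(y_l)\}=\sum_{l=1}^m\Big(g(x_i)-(g(x_i)-g(y_l))_+\Big).
$$

Put $n_i=\langle\omega,g(x_i)\rangle$. Then (4) gives $n_i\le m(n_i-D)$, so $n_i\ge mD/(m-1)$. Summing over $i$,

$$
N_j(F)\ge\frac{m^2}{m-1}\,D\ge4D=2^{2j-1}.\qquad∎
$$

## D. Proof of Theorem 3

**Construction.** Take a complete binary tree of height $L$, in which leaves have height $0$ and the children of $e$ are $e0$ and $e1$. We build a graph $H$ from it.

- For each $e$, create two *wires* $(e,b)$, with $b\in\mathbb Z_2$.
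- For each non-leaf $e$, create four *gates* $(e,\alpha,\beta)$, with $\alpha,\beta\in\mathbb Z_2$. Join $(e,\alpha,\beta)$ to $(e,\alpha+\beta)$, $(e0,\alpha)$ and $(e1,\beta)$.

Wires and gates inherit the height of $e$. The label of a vertex records $e$ and whether it is a wire or a gate. At height $0$, it also records $b$. Let $u,u'$ be the two wires of height $L$.

By induction on $h$, the color $a_{2h}$ of a wire of height $h$ determines its bit. Indeed, the color $a_{2h-1}$ of a gate of height $h$ determines $\alpha$ and $\beta$. Hence $a_k(u)\ne a_k(u')$.

Fix a label word with at most $2L$ letters, and follow it from $u$ or $u'$ without backtracking. A step to a wire offers at most one choice. A step to a gate offers at most two, and only one if the preceding gate has the same label. Multiplicity at least $2^L$ therefore requires $L$ gates, with consecutive ones labeled differently. Such a walk descends to a gate of height $1$. There are $2^{L-1}$ such words, each of multiplicity $2^L$, so $N_{k,L}=2^{2L-1}$.

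**Part (a).** Let $\chi_j$ give an individual color to each vertex of height at most $j$, and color the other vertices by their labels. For $j<L$, let $W_j$ be the space of real functions that

- are arbitrary on vertices of height at most $j$,
- have the form $f_e(\alpha)+f'_e(\beta)$ on gates of height $j+1$, and
- depend only on the label elsewhere.

This space contains the constants and is closed under multiplication by indicators of $\chi_j$-classes. It is also closed under summation over neighbors. At a gate of height $j+1$, the upper wire contributes a constant, and the lower wires contribute functions of $\alpha$ and of $\beta$. At a wire of height $j+1$, the two lower gates contribute $f_e(0)+f_e(1)+f'_e(0)+f'_e(1)$ whatever the bit. All other contributions at height at least $j+1$ depend only on labels.

Hence the number of walks with a given $\chi_j$-word lies in $W_j$, as a function of the starting vertex. Elements of $W_j$ are functions of $\chi_{j+1}$. By induction, $\psi_j$ is a function of $\chi_j$ and the coordinates of $\psi_{j+1}$ lie in $W_j$. Every element of $W_{L-1}$ agrees on $u$ and $u'$.

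**Part (b).** Use the two trees formed by the descending walks of $H$ from $u$ and from $u'$. The arguments for $a_k$ and $N_{k,L}$ are unchanged. For a node of height at most $j$, let $\chi_j$ now record the sequence of vertices of $H$ from its wire ancestor of height $j$ down to itself. Other nodes keep their labels.

Let $z$ be a wire of height $j+1$, with index $e$. Its two children have equal colors. Its grandchildren are one copy each of $(e0,0)$, $(e0,1)$, $(e1,0)$ and $(e1,1)$. So the histogram of $\chi_j$-words of descending paths from $z$ depends only on $e$.

Delete everything strictly below the wires of height $j+1$, and call the result $U$. This labeled tree is the same for both roots. Its automorphisms are transitive on each label class, since the two branches below any non-leaf wire can be exchanged.

A path starting in $U$ runs in $U$ and may finish by descending from a leaf of $U$. The $\chi_j$-histogram of paths from a node of $U$ therefore depends only on its label. A path from a node $x$ strictly below $z$ either stays below $z$, or passes through $z$ and continues as just described. Its histogram thus depends only on $\chi_{j+1}(x)$.

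By induction, $\psi_j^{\rm path}$ is a function of $\chi_j$. For $j=L-1$, both roots lie in $U$ and have the same label, so their features $\psi_L^{\rm path}$ agree. ∎

## E. Proof of Theorem 4

### E.1. Lower bounds

Consider trees of height $k$ with a prescribed number of children at each depth and a common label on all non-leaves. We use the notation $\varphi_j(x)$ of Appendix C. The parent's term in (1) does not reach the leaves, so for $x$ of depth $d$,

$$
\varphi_j(x)=[\varphi_{j-1}(x)]\Big(c_{j,d}+\sum_{y\text{ child of }x}\varphi_j(y)\Big),
$$

where $c_{j,d}$ depends neither on $x$ nor on the leaf labels. Once the branching numbers are fixed, we may thus view $\varphi_j$ as a function of subtrees. By Lemma 1(b), equal sums of $\varphi_j$ over the children give equal sums in all lower positive layers, and hence equal values of $\varphi_j$. Two rules follow for non-leaf subtrees $X,X'$ of equal height.

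- **(R1)** If $j=0$, or all their children have one value of $\varphi_j$, then $\varphi_j(X)=\varphi_j(X')$.
- **(R2)** If all their children have one value of $\varphi_j$, and their multisets of grandchild subtrees agree, then $\varphi_{j+1}(X)=\varphi_{j+1}(X')$.

Write $(Y_1\cdots Y_m)$ for a root with children $Y_1,\dots,Y_m$. A *$j$-pair* consists of two non-isomorphic subtrees of equal height, with equal $\varphi_j$ if $j\ge1$. Two differently labeled leaves form a $0$-pair. Adding single-child roots preserves $j$-pairs, so each construction below can be padded to height $k$.

**Degree 3.** If $P,Q$ is a $j$-pair, the rules show that $((PP)(QQ))$ and $((PQ)(PQ))$ form a $(j+1)$-pair. Two levels gain one layer, so $\Lambda(3,k)>\lfloor k/2\rfloor$.

**Degree 4.** From a $j$-pair $P,Q$, form

$$
T_0=((PQQ)(PQQ)(PQQ)),\quad T_1=((PPQ)(PQQ)(QQQ)),\quad T_2=((PPP)(QQQ)(QQQ)).
$$

These are non-isomorphic and have equal $\varphi_{j+1}$. The same holds for the nine trees $Z_{i,l}=(T_iT_lT_l)$, with $i,l\in\mathbb Z_3$.

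The six trees $Y_c^\pm=(Z_{0,c}\,Z_{1,c\pm1}\,Z_{2,c\pm2})$ are non-isomorphic. Each has three copies of every $T_i$ as grandchildren, so they have equal $\varphi_{j+2}$. Finally, $(Y_0^+Y_1^+Y_2^+)$ and $(Y_0^-Y_1^-Y_2^-)$ each have every $Z_{i,l}$ once as a grandchild, so they form a $(j+3)$-pair. Five levels gain three layers, so $\Lambda(4,k)>3\lfloor k/5\rfloor$.

**Degree 5.** Suppose that $X_0,X_1,X_2$ are non-isomorphic and have equal $\varphi_j$, and that their multisets of children satisfy $C_0+C_2=2C_1$. By (R2), the trees

$$(X_0X_2X_0X_2),\qquad(X_0X_2X_1X_1),\qquad(X_1X_1X_1X_1)$$

have the same properties for $j+1$. Start with $j=0$ and $(PP),(PQ),(QQ)$, where $P,Q$ are different leaves. At height $k$ the features $\varphi_{k-1}$ agree, so $\Lambda(5,k)\ge k$.

### E.2. Upper bounds

For $\Delta=3$, we have $|B_{k-1}(u)|\le3\cdot2^{k-1}-2<2^{k+1}$. Theorem 2 therefore applies when $2L\ge k+2$.

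For the other cases, restrict all graphs to maximum degree at most $\Delta$. An *$s$-family*, for $s\ge1$, is a list of nodes, each with a designated neighbor called its parent, such that all parents have the same $a_{s-1}$. The other neighbors are called children.

Let $q_j(s)$ be the supremum of the number of colors $a_s$ in an $s$-family on which $\varphi_j^s$ is constant. Let $r_j$ be the least $s$ with $q_j(s)\ge2$. It is finite for $\Delta\ge3$ by Section E.1.

**Lemma 5.** *If $s\le r_j$, then $\varphi_{j+1}^s$ determines $a_s$. Consequently $r_{j+1}>r_j$, $r_j\ge j+1$, and $\Lambda(\Delta,k)\le k$.*

*Proof.* The claim is clear for $s\le1$. Let $s\ge2$ and $\varphi_{j+1}^s(u)=\varphi_{j+1}^s(u')$. By induction, $a_{s-1}(u)=a_{s-1}(u')$, so the neighbors of $u$ and $u'$ form an $(s-1)$-family. By Lemma 1(b), the two neighborhoods can be matched so as to preserve $\varphi_j^{s-1}$. Since $s-1<r_j$, the matching preserves $a_{s-1}$. ∎

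It remains to treat $\Delta=4$, for which we need a fact about vectors.

**Lemma 6.** *Let $m,d\le3$. A multiset of real vectors has at most two partitions into $m$ blocks of size $d$ with equal sums, where partitions are compared as multisets of multisets. If it has two, then $m=d=3$ and the vectors are $\alpha_i+\beta_l$ for $i,l\in\mathbb Z_3$, with the $\alpha_i$ distinct and the $\beta_l$ distinct.*

*Proof.* Two blocks sharing $d-1$ vectors are equal. If $d\le2$ or $m\le2$, any two partitions contain such a pair of blocks. Removing it and repeating shows that the partitions coincide.

Now let $m=d=3$, and realize the partitions on nine indexed copies of the vectors. By the same argument, blocks from two different partitions meet in exactly one copy. We can therefore index the copies by $(i,l)\in\mathbb Z_3^2$ so that two given partitions consist of the lines $i+l=c$ and $i-l=c$.

The sums on the four lines through a point add up to the total plus three times the vector at that point. Two of these line sums are constant, so the vector has the form $\alpha_i+\beta_l$. If two of the $\beta_l$ were equal, a reflection $l\mapsto c-l$ would preserve the vectors and exchange the two partitions, making them equal. The same applies to the $\alpha_i$.

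Each block of a third partition would meet each of these six lines once. That partition would thus consist of the lines $i=c$ or of the lines $l=c$. Equal sums would then make the $\alpha_i$ or the $\beta_l$ equal. ∎

**Lemma 7.** *Let $\Delta=4$, $j\ge1$ and $r_{j+1}=r_j+1$.*

- *(a) We have $q_{j+1}(r_{j+1})=2$.*
- *(b) If $j\ge2$ and $r_j\le r_{j-1}+2$, then $q_{j-1}(r_j-2)\ge3$.*

*Proof.* Put $r=r_j\ge j+1$. Take any $(r+1)$-family with constant $\varphi_{j+1}^{r+1}$ and at least two colors $a_{r+1}$. We write $x$ for its members, $y$ for their children, and $z$ for the children of the $y$. By Lemma 5, all $x$ have the same $a_r$.

(a) Subtracting the parent's term shows that $\sum_y\varphi_{j+1}^r(y)$ is the same for every $x$. Fix a value $\gamma$ of $\varphi_j^r$ occurring among the $y$. The one-letter words of this sum show that each $x$ has the same number $m\le3$ of children with value $\gamma$. The two-letter words, after removing the steps back to $x$, show that the multiset $M_\gamma$ of values $\varphi_j^{r-1}(z)$ under these children does not depend on $x$.

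Each $x$ thus partitions $M_\gamma$ into $m$ blocks, one for each such $y$. By Lemma 1(b), the blocks have equal sums and a common size $d\le3$.

Since $r-1<r_j$, all $y$ with value $\gamma$ have the same $a_{r-1}$. Their children form an $(r-1)$-family, in which $\varphi_j^{r-1}$ determines $a_{r-1}$. So a block determines $a_r(y)$, and the partitions for all $\gamma$ determine $a_{r+1}(x)$.

Some $M_\gamma$ therefore has two partitions. By Lemma 6, $m=3$, so no other value $\gamma$ occurs. The same lemma then shows that there are exactly two colors.

(b) By Lemma 6, the nine grandchildren $z_{il}$ of one member $x$ have distinct features $f_{il}=\varphi_j^{r-1}(z_{il})$ satisfying

$$
f_{il}+f_{i'l'}=f_{il'}+f_{i'l}.\tag{5}
$$

All words of $f_{il}$ begin with the letter $\varphi_{j-1}^{r-1}(z_{il})$. Take $i\ne i'$ and $l\ne l'$. If the two first letters on the left of (5) differed, then $f_{il}$ would equal one of the terms on the right. It follows that all nine nodes have the same $\varphi_{j-1}^{r-1}$.

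Their parents have the same $a_{r-1}$, and $0\le r-3<r_{j-1}$, so they have the same $a_{r-3}$. Their children $v$ therefore form an $(r-2)$-family.

Suppose that $q_{j-1}(r-2)\le2$. Then at most two distinct vectors $\varphi_j^{r-2}(v)$ have a given first letter. Two such vectors are not proportional, since both have coefficient $1$ on the one-letter word. Vectors with different first letters have disjoint supports. Hence the distinct vectors $\varphi_j^{r-2}(v)$ are linearly independent.

Let $C_{il}$ be the multiset of these vectors over the children of $z_{il}$. By (1) and linear independence, the $C_{il}$ also satisfy (5). Thus $C_{il}=P_i+Q_l$ for multisets $P_i$ and $Q_l$, where we take $P_i=\min_l C_{il}$ coordinatewise. Because the $f_{il}$ are distinct, the $P_i$ are distinct and so are the $Q_l$.

By Lemma 1(b), the sum of $\varphi_{j-1}^{r-2}$ over the children of $z_{il}$ is constant. The corresponding sum over $P_i$ therefore does not depend on $i$, and neither does $|P_i|$. The same holds for $Q_l$. Both sizes are positive and add up to at most $3$, so one of them equals $1$.

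The three resulting singletons give nodes with equal $\varphi_{j-1}^{r-2}$ and distinct $\varphi_j^{r-2}$. By Lemma 1(c), they have three distinct colors $a_{r-2}$, a contradiction. ∎

**End of the proof.** Consider the gaps $g_j=r_{j+1}-r_j\ge1$ for $j\ge1$. Two patterns of consecutive gaps are impossible.

- If $(g_{j-1},g_j)=(1,1)$, then $r_j-2<r_{j-1}$. So $q_{j-1}(r_j-2)=1$, contrary to Lemma 7(b).
- If $(g_{j-2},g_{j-1},g_j)=(1,2,1)$, then $r_j-2=r_{j-1}$. Lemma 7(a) gives $q_{j-1}(r_{j-1})=2$, again contrary to Lemma 7(b).

Any three consecutive gaps thus sum to at least $5$. Since $r_1\ge2$, we obtain $r_{3n+1}\ge5n+2$. By Lemma 5, $3n+2$ layers suffice for $k\le5n+2$. Taking $n=\lceil k/5\rceil$ completes the proof of Theorem 4. ∎
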